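# Horizon-Free Scheduling Frameworks for Preemptive Container Jobs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A container job is a directed acyclic graph of preemptive subtasks with a deadline and partial values. Existing near-optimal guarantees for such jobs require capacity that grows with the time horizon or with job lengths. We remove this dependence, without deadline slack or resource augmentation. Suppose that jobs have at most $N$ subtasks, and that each of $K$ resources has capacity at least $C$ times what one job can use at once. A ratio $C=O(\epsilon^{-2}\log(NK/\epsilon))$ suffices for an expected $(1-\epsilon)$-optimal schedule, computed in time polynomial in the input size and the horizon. The same ratio suffices online for independent or Poisson arrivals that can be sampled, provided that an admitted job may be abandoned with small probability. For periodic Poisson arrivals and a long enough horizon, past jobs can replace the samples. Every online scheduler needs $C=\Omega(\epsilon^{-2}\log(NK))$, so our bound is tight up to a constant when $NK\ge1/\epsilon$ and $\epsilon<1/16$. We also obtain a randomized polynomial-time $(1-O(\sqrt{\log m/m}))$-approximation for weighted preemptive throughput on $m$ identical machines, and a constant-factor approximation for its version with fractional demands.**

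***Index Terms*—Cloud Computing; Preemptive Scheduling; Contention Resolution; Approximation Algorithms; Online Algorithms.**

## I. INTRODUCTION

A cloud provider runs many small containers on a large pool of resources. A job may need several containers, ordered by a dependence graph. Each container can be suspended and resumed, and each subtask completed by the deadline earns a value. Selecting and scheduling such jobs is NP-hard, but it should become easy when a single job is small compared with the cloud. This paper asks how small a job must be.

Zhou, Li and Wu [1] introduced this model. For chain-structured jobs, they obtain a $(1-\epsilon)$-approximation when the capacity ratio is of order $\epsilon^{-2}\log(KT)$, where $T$ is the horizon. They leave the offline problem for general dependence graphs open. Their online analysis, for Poisson arrivals of rate $\lambda$, enforces capacity in expectation. It assumes a ratio of at least $4\lambda T/\epsilon^2$, which exceeds the expected number of jobs. Under either guarantee, a cloud must grow merely because it operates for longer or divides time more finely.

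Preemption is the obstacle to removing this dependence. A contiguous subtask can be tested for capacity once, when it starts. A preemptive subtask may resume a huge number of times, and under random rounding some of its slots will be overloaded. Losing one slot can destroy the value of the whole job. If the planned slots are treated as rigid, the problem becomes general set packing, where logarithmic capacity is necessary.

We show that a preemptive subtask costs no more than a contiguous one, however fragmented it is. **First**, we solve the offline problem for arbitrary dependence graphs with a capacity ratio independent of the horizon, the subtask lengths and the number of jobs (Theorem 2). **Second**, we obtain the same guarantee online for stochastic arrivals that can be sampled or learned, with capacity respected in every slot (Theorems 3 and 4). **Third**, we prove a lower bound for all online schedulers that matches up to a $\log(1/\epsilon)$ term (Theorem 5). The offline result is, to our knowledge, new even for one subtask and one resource (Corollary 1).

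The main idea is to split the planned slots of a subtask into two classes. A slot is *protected* if the subtask is planned to run almost throughout every interval of its window around that slot. Otherwise it is *exposed*. There may be arbitrarily many protected slots, but when longer windows have priority, $O(K/\epsilon)$ capacity tests certify all of them together. Exposed slots can be lost, but a maximal inequality bounds their number in terms of the subtask's laxity. A few spare slots absorb these losses, and all subtasks can be given spare slots at a small cost in capacity.

Sec. II reviews earlier work, and Sec. III defines the model. Sec. IV treats the offline problem and Sec. V the online problem. Sec. VI lists the remaining questions.

## II. RELATED WORK

Randomized rounding [2] gives the $\log(KT)$ requirement of [1]. Rounding with alterations [3] replaces $T$ by the number of slots that one job occupies, which still grows with job length. Guarantees independent of length are known for contiguous execution: see Calinescu *et al.* [4] for fixed intervals, and Im, Li and Moseley [5] for non-preemptive throughput on many machines. Recent progress on throughput [6], [7] also concerns non-preemptive jobs.

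For weighted preemptive throughput, one machine admits an FPTAS [8]. On $m$ machines, Kalyanasundaram and Pruhs [9] obtain a constant factor by eliminating migration. We know of no earlier ratio that tends to one with $m$ independently of the number and lengths of the jobs. Jain *et al.* [10] approach ratio one for malleable jobs when deadline slack and capacity are both large. Sarpatwar, Schieber and Shachnai [11] consider $I$ jobs with fractional demands. They obtain a constant factor under a slack assumption, and $\Omega(1/\log I)$ without it.

In the online stochastic setting, near-optimal policies are known for reusable resources when service starts on arrival [12], [13]. Chawla *et al.* [14] allow flexible start times, with capacity polynomial in the job length. With irrevocable reservations, the optimal ratio deteriorates with job length even for intervals [15]. This is why our online scheduler may abandon a job.

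Several of our tools are borrowed. The time-indexed formulation in Lemma 1 is classical in project scheduling [16]. Lemma 2 is the covering argument behind the Hardy–Littlewood inequality. Lemma 3 combines Horn's flow criterion [17] with the set-expansion arguments used to reduce laxity in machine minimization [18], [19]. Planning a job by solving a sampled instance is a standard device, used for example in [20]. Our lower bound adapts the complementary-pair construction of Agrawal, Wang and Ye [21]. The new ingredient is the priority rule with protected and exposed slots, together with its analysis.

## III. SYSTEM MODEL

There are $K$ resources, each scaled to capacity 1, and time is divided into slots. An *interval* is a set of consecutive slots, and $[X]=\{1,\dots,X\}$.

Job $i$ has a *lifetime* $[a_i,d_i]\subseteq[T]$ and a directed acyclic graph of at most $N$ subtasks. Subtask $n$ has an integer length $L_{in}\ge1$, demands $r_{in}^k\ge0$ and a value $b_{in}\ge0$. It earns its value if it runs in $L_{in}$ slots of the lifetime, not necessarily consecutive. It may start only after its predecessors are complete. In every slot, the running subtasks must demand at most 1 of each resource. A *schedule* of a job chooses an ancestor-closed set of subtasks and valid slots for them. Let $\mathrm{OPT}$ be the maximum total value.

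An instance has *capacity ratio* $C$ if, within each job, every set of pairwise incomparable subtasks demands at most $1/C$ of each resource. For chains, this is the ratio used in [1]. For $0<\epsilon<1$, put

$$C_0(\epsilon)=\frac{128}{\epsilon^2}\ln\frac{2^{15}NK^2}{\epsilon^3}.$$

An online scheduler sees a job in its arrival slot, and decides in each slot which subtasks to run. We consider two arrival models.

- **Independent arrivals.** Jobs $\Gamma_1,\dots,\Gamma_I$ are independent, with arbitrary distributions. A job may be empty, and its index is revealed on arrival.
- **Poisson arrivals.** The jobs form a Poisson process with an arbitrary finite mean measure. Rates and job types may vary with time.

In both models, $N$ and $C$ are valid for every possible job, and $\mathbb E[\mathrm{OPT}]$ is finite. A scheduler is *$\gamma$-competitive* if its expected value is at least $\gamma\,\mathbb E[\mathrm{OPT}]$.

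## IV. OFFLINE SCHEDULING FRAMEWORK

We solve a linear program, draw a plan with spare slots for each job, and resolve conflicts by a priority rule.

### A. Solving the LP for General Dependence Graphs

Delete any subtask longer than its job's lifetime, together with its descendants. Replace each remaining subtask by a chain of unit *pieces*. A dependence edge now joins the last piece of one subtask to the first piece of another. The variable $F_v(t)$ indicates that piece $v$ has run by slot $t$. For pieces $u,v$ of job $i$, consider

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i,n}b_{in}F_{\mathrm{last}(i,n)}(d_i)\\
\text{subject to}\quad&0=F_v(a_i-1)\le F_v(a_i)\le\dots\le F_v(d_i)\le1,\\
&F_v(t)\le F_u(t-1)\qquad\text{for all edges }u\to v,\ t\in[a_i,d_i],\\
&\sum_v r_v^k\big(F_v(t)-F_v(t-1)\big)\le1\qquad\text{for all }k,t.
\end{aligned}\tag{1}
$$

The last sum is over pieces whose lifetime contains $t$. The optimum $\mathrm{LP}$ of (1) is at least $\mathrm{OPT}$.

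*Lemma 1:* In time polynomial in the input size and $T$, we can list a distribution over schedules for every job, such that the total expected value is $\mathrm{LP}$ and the expected load on each resource in each slot is at most 1.

*Proof:* Solve (1). For each job, draw $\theta$ uniformly from $(0,1]$. Give piece $v$ the first slot $t$ with $F_v(t)\ge\theta$, if there is one. Slot $t$ is chosen with probability $F_v(t)-F_v(t-1)$. If $u\to v$ and $v$ gets slot $t$, then $F_u(t-1)\ge\theta$, so $u$ gets an earlier slot. Discard the incomplete subtasks. None of their descendants has a slot, and discarding them loses no value. The outcome changes only when $\theta$ crosses one of polynomially many values $F_v(t)$. □

### B. Reserving Spare Slots

*Lemma 2:* Let $H$ be a finite set of slots and $\eta>0$. The union of all intervals $U$ with $|U\cap H|\ge\eta|U|$ has at most $2|H|/\eta$ slots.

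*Proof:* Take a minimal subfamily with the same union. No slot lies in three of its intervals. Hence $\sum_U|U|\le\sum_U|U\cap H|/\eta\le2|H|/\eta$. □

A *task* $\tau$ is a subtask together with an interval $W_\tau$, called its *window*, in which it is to run. Its length $L_\tau$ is at most $|W_\tau|$. Define its laxity and its *margin* by

$$\ell_\tau=|W_\tau|-L_\tau,\qquad g_\tau=\tfrac12\min\{L_\tau,\ell_\tau\}.$$

The next lemma shows that all tasks can be lengthened by their margins at a constant-factor cost in load.

*Lemma 3:* Consider finitely many tasks with weights $\omega_\tau\ge0$. Suppose that functions $y_\tau:W_\tau\to[0,1]$ satisfy $\sum_ty_\tau(t)=L_\tau$, and that $\sum_\tau\omega_\tau y_\tau(t)\le M$ in every slot. Then a maximum flow computation gives functions $y'_\tau:W_\tau\to[0,1]$ with

$$\sum_ty'_\tau(t)=L_\tau+g_\tau\quad\text{for all }\tau,\qquad\sum_\tau\omega_\tau y'_\tau(t)\le6M\quad\text{for all }t.$$

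*Proof:* Tasks of weight zero can use a constant function. For the others, build a network with capacity $\omega_\tau(L_\tau+g_\tau)$ from the source to $\tau$, capacity $\omega_\tau$ from $\tau$ to each slot of $W_\tau$, and capacity $6M$ from each slot to the sink. By the max-flow min-cut theorem, it suffices to show that every set $A$ of slots satisfies

$$\sum_\tau\omega_\tau\big(|W_\tau\cap A|-\ell_\tau+g_\tau\big)^+\le6M|A|.\tag{2}$$

Let $A'\supseteq A$ be the union of all intervals having at least half their slots in $A$. Lemma 2 gives $|A'|\le4|A|$. Fix a task, omit its subscript, and put $h=|W\cap A|$ and $h'=|W\cap A'|$. We claim that

$$(h-\ell+g)^+\le\tfrac32(h'-\ell)^+.$$

If $W\subseteq A'$, then $h-\ell+g\le L+g\le\frac32L=\frac32(h'-\ell)$.

Otherwise, each maximal interval $R$ of $W\cap A'$ is adjacent to a slot $t\in W\setminus A'$. Fewer than half the slots of $R\cup\{t\}$ lie in $A$. Thus $2|R\cap A|<|R|+1$, and so $2|R\cap A|\le|R|$. Summing over $R$ gives $2h\le h'$. Therefore $h-\ell+g\le h-\ell/2\le(h'-\ell)/2$, which proves the claim.

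Since $y_\tau\le1$, we have $(h'-\ell)^+\le\sum_{t\in A'}y_\tau(t)$. The left side of (2) is thus at most $\frac32M|A'|\le6M|A|$. □

Algorithm 1 mixes a small amount of $y'$ into the LP solution. It gives each job a *plan*, which is a set of tasks $\tau$ with planned slots $S_\tau\subseteq W_\tau$.

---

**Algorithm 1** The Planner

**Input:** jobs, $\alpha\in(0,1]$, $\eta\in(0,1/2]$. Put $\delta=\eta/(6K)$.

1. Compute the distributions of Lemma 1.
2. For each subtask of each listed schedule, create a task $\tau$. Its window extends from its first slot to its last. Let $y_\tau$ indicate its slots, and let $x_\tau$ be the probability of the schedule.
3. Apply Lemma 3 with $\omega_\tau=x_\tau\sum_kr_\tau^k$ and $M=K$.
4. Treat the jobs independently. With probability $1-\alpha$, give the job the empty plan. Otherwise draw one of its schedules. For each task of that schedule, draw $S_\tau$ with inclusion probabilities $(1-\delta)y_\tau(t)+\delta y'_\tau(t)$, and with size $L_\tau+\delta g_\tau$ rounded up or down.

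---

Step 4 uses systematic sampling. Place segments whose lengths are the inclusion probabilities end to end, and select those hit by a uniformly shifted copy of $\mathbb Z$.

*Lemma 4:* Put $\mu=\alpha(1+\eta)$. The plans have total expected value $\alpha\,\mathrm{LP}$ and the following properties.

- **(P1)** A plan has at most $N$ tasks. Those whose windows contain a given slot demand at most $1/C$ of each resource.
- **(P2)** Every task satisfies $L_\tau+\lfloor\delta g_\tau\rfloor\le|S_\tau|\le2L_\tau$.
- **(P3)** For all $k$ and $t$, $\ \mathbb E\sum_{\tau:\,t\in S_\tau}r_\tau^k\le\mu$.

If each task of a plan is granted at least $L_\tau$ of its planned slots, the job can earn the full value of the plan.

*Proof:* The expected value follows from Lemma 1. The window of an ancestor ends before that of its descendant begins. This proves (P1) and the last assertion. Property (P2) follows from $\lceil\delta g_\tau\rceil\le L_\tau$. The expected load is at most $\alpha(1+6K\delta)=\mu$, by Lemmas 1 and 3. □

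### C. A Priority Rule

A slot $t\in S_\tau$ is *protected for $\tau$* if

$$|U\cap S_\tau|\ge(1-\eta)|U|\qquad\text{for every interval }U\text{ with }t\in U\subseteq W_\tau.\tag{3}$$

The other slots of $S_\tau$ are *exposed*. This classification depends only on the task itself.

---

**Algorithm 2** The Priority Rule in Slot $t$

1. Every task with $t\in S_\tau$ issues a request, which is protected or exposed according to (3).
2. Grant a protected request of $\tau$ if the protected requests with windows of length at least $|W_\tau|$ fit together.
3. Grant the exposed requests if all requests fit together.
4. Run every granted task that is unfinished and whose predecessors are complete.

---

Requests are issued even by tasks that can no longer use them. The granted requests always fit. Indeed, if the full set does not fit, only protected requests are granted, and all of them were counted in the test of the one with the shortest window. Note also that deleting a plan never turns another plan's grant into a denial.

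We analyze one fixed plan satisfying (P1) and (P2) against a random *background* of other plans satisfying (P1) and (P3). The background may be a finite independent family or a Poisson process. Put

$$s=1-1/C,\qquad\nu=\alpha(1+6\eta),\qquad\phi=\big(e^{s-\nu}(\nu/s)^s\big)^C,$$

and assume $\nu<s$. Suppose that each background plan determines a contribution in $[0,1/C]$, and that the sum $Z$ of these contributions has mean at most $\nu$. For either kind of background, the Chernoff bound gives

$$\Pr[Z>s]\le\phi\le\min\big\{e^{-C(s-\nu)^2/2},\ (e\nu/s)^{C-1}\big\}.\tag{4}$$

The following lemma is the core of the paper. Its bound does not depend on the number of protected slots.

*Lemma 5:* For a task $\tau$ of the fixed plan, the probability that any of its protected requests is denied is at most $7K\phi/\eta$.

*Proof:* Fix a resource $k$, and let "demand" refer to it. Write $W=W_\tau$ and $w=|W|$. Call a background task $\sigma$ a *rival* if $|W_\sigma|\ge w$ and some slot of $W$ is protected for $\sigma$.

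*i) Rivals have small total demand.* Extend $W$ by $w$ slots on each side to obtain $W^+$. A rival $\sigma$ has a protected slot $t\in W$. Choose an interval $U\subseteq W_\sigma$ of length $w$ containing $t$. Then $U\subseteq W^+$, so (3) gives $|S_\sigma\cap W^+|\ge(1-\eta)w$. By (P3), the expected load summed over $W^+$ is at most $3w\mu$. The expected total demand of the rivals is therefore at most $3\mu/(1-\eta)\le6\mu$.

*ii) The window splits into few parts.* A *gap* is a pair of adjacent slots of $W$. A rival *breaks* at a gap if its window contains exactly one of the two slots. As $|W_\sigma|\ge w$, a rival breaks at no more than one gap. Give each gap a weight equal to the expected demand of the rivals that break there. The weights sum to at most $6\mu$.

Scan the gaps from left to right. Cut at a gap when including it would raise the weight accumulated since the last cut above $\eta\mu$, and then restart the count. Each cut accounts for more than $\eta\mu$ weight. We obtain at most $1+6/\eta\le7/\eta$ intervals, each with internal gap weight at most $\eta\mu$. This partition depends on the law of the background, but not on its realization.

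*iii) One test covers each part.* For a part $U$, consider the rivals with a protected slot in $U$. If such a rival has $W_\sigma\supseteq U$, then $|S_\sigma\cap U|\ge(1-\eta)|U|$ by (3). Summing (P3) over $U$ bounds the expected demand of these rivals by $\mu/(1-\eta)$. Every other such rival breaks at a gap inside $U$, so their expected demand is at most $\eta\mu$. The total is at most

$$\mu\Big(\frac1{1-\eta}+\eta\Big)\le\alpha(1+\eta)(1+3\eta)\le\nu.$$

For each background plan, add the demands of its rivals with a protected slot in $U$, and cap the result at $1/C$. Let $Z_U$ be the sum of these capped amounts. By (4), $\Pr[Z_U>s]\le\phi$.

Now let $t\in U$ be protected for $\tau$. Every background request counted against $\tau$ in Step 2 comes from a rival with a protected slot in $U$. By (P1), one plan requests at most $1/C$ in slot $t$. These requests therefore demand at most $Z_U$. The fixed plan adds at most $1/C$. So if $Z_U\le s$ for all parts and all resources, every protected request of $\tau$ is granted. A union bound completes the proof. □

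*Lemma 6:* For a task $\tau$ of the fixed plan, the probability that more than $|S_\tau|-L_\tau$ exposed requests are denied is at most $24K^2\phi/\eta^2$.

*Proof:* Apply Lemma 2 to $H=W_\tau\setminus S_\tau$, which has at most $\ell_\tau$ slots. Together with (P2), it bounds the number of exposed slots by

$$\min\{2L_\tau,\ 2\ell_\tau/\eta\}\le4g_\tau/\eta.$$

If $g_\tau=0$, there is nothing to prove. An exposed request is denied only if the background requests more than $s$ of some resource in that slot. This has probability at most $K\phi$, by (P3) and (4). The event in the lemma requires at least $\lfloor\delta g_\tau\rfloor+1>\delta g_\tau$ denials. By Markov's inequality, its probability is at most $4K\phi/(\eta\delta)=24K^2\phi/\eta^2$. □

*Theorem 1:* Algorithm 2 never exceeds capacity. Against any background as above, it completes the fixed plan with probability at least $1-28NK^2\phi/\eta^2$.

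*Proof:* Outside the events of Lemmas 5 and 6, a task receives at least $L_\tau$ grants. Since $7K/\eta\le4K^2/\eta^2$, a union bound over the tasks and Lemma 4 give the result. □

### D. The Approximation Guarantee

*Theorem 2:* For arbitrary dependence graphs, Algorithms 1 and 2 run in time polynomial in the input size and $T$, and always produce a feasible solution. With suitable parameters, its expected value is

1. at least $(1-\epsilon)\,\mathrm{LP}$, if $C\ge C_0(\epsilon)$;
2. $\Omega\big((NK^2)^{-1/(C-1)}\big)\,\mathrm{LP}$, for every $C\ge2$.

*Proof:* Condition on the plan of one job. The other plans form an independent background. The expected value is therefore at least $\alpha(1-\beta)\,\mathrm{LP}$, where $\beta=28NK^2\phi/\eta^2$.

For part 1, take $\alpha=1-\epsilon/2$ and $\eta=\epsilon/24$. Then $\nu\le1-\epsilon/4$ and $s\ge1-\epsilon/8$. By (4),

$$\phi\le e^{-C\epsilon^2/128}\le\frac{\epsilon^3}{2^{15}NK^2}.$$

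Since $28\cdot24^2\le2^{14}$, we get $\beta\le\epsilon/2$.

For part 2, take $\eta=1/2$ and $\alpha=(8e)^{-1}(224NK^2)^{-1/(C-1)}$. Then $\nu=4\alpha$ and $s\ge1/2$. By (4), $\phi\le(8e\alpha)^{C-1}=1/(224NK^2)$, so $\beta\le1/2$. □

The dependence on $N$ is unavoidable. For every fixed integer $C$ and $\gamma>0$, Chekuri and Khanna [22] show that 0/1 packing with $N$ constraints and right-hand side $C$ has no polynomial-time $N^{-1/(C+1)+\gamma}$-approximation, unless NP = ZPP. Each packing column is a chain of $N$ unit subtasks with lifetime $[N]$, one resource, and value only on the last subtask. For $K=1$, the exponent $1/(C-1)$ in part 2 thus cannot be reduced below $1/(C+1)$.

For jobs with one subtask, the running time can be made polynomial in $\log T$. This gives two results on classical problems.

*Corollary 1:* Consider weighted jobs with integer release times, deadlines and lengths, written in binary. Allow preemption and migration. There are randomized polynomial-time algorithms with the following expected guarantees.

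1. On $m\ge2$ identical machines, the weight completed on time is at least $\big(1-O(\sqrt{\log m/m})\big)\mathrm{OPT}$.
2. Suppose that jobs have demands in $(0,1]$, and that in each slot the running jobs must be packed onto $m\ge1$ hosts of unit capacity. Then the weight completed on time is $\Omega(\mathrm{OPT})$.

*Proof:* See the Appendix. □

## V. ONLINE SCHEDULING FRAMEWORK

Algorithm 2 uses only the requests of the current slot, so it already runs online. It remains to produce suitable plans as jobs arrive. Throughout this section, we give the planner its jobs in uniformly random order.

### A. An Online Algorithm with Stochastic Input

---

**Algorithm 3** The Online Scheduler

1. When a job arrives, draw a fresh sample of the other jobs. For independent arrivals, sample each other index once. For Poisson arrivals, sample a complete new realization.
2. Run Algorithm 1 on the sample together with the arriving job. Keep only that job's plan, and reject the job if the plan is empty.
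3. In every slot, apply Algorithm 2 to the plans kept so far.

---

*Theorem 3:* Suppose that arrivals are independent or Poisson and can be sampled. Algorithm 3 never exceeds capacity, and its work per job is polynomial in the sample size and $T$.

If $C\ge C_0(\epsilon)$, it is $(1-\epsilon)$-competitive, and each admitted job completes its plan with probability at least $1-\epsilon/2$. For every $C\ge2$, it is $\Omega((NK^2)^{-1/(C-1)})$-competitive with the parameters of Theorem 2, part 2.

*Proof:* For independent arrivals, the plan of job $i$ depends only on $\Gamma_i$ and its own fresh randomness. The plans are thus independent. Each has the same marginal law as when Algorithm 1 is run on the true instance. Hence (P1)–(P3) hold, and the expected planned value is $\alpha\,\mathbb E[\mathrm{LP}]$.

For a Poisson process $\Pi$ with mean measure $\Lambda$, we use the marking theorem and Mecke's formula [23]. The former says that attaching independent marks to the points of $\Pi$ yields a Poisson process. The latter says that, for nonnegative measurable $f$,

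$$\mathbb E\sum_{\Gamma\in\Pi}f(\Gamma,\Pi)=\int\mathbb E f(\Gamma,\Pi+\Gamma)\,\Lambda(d\Gamma),$$

where $\Pi+\Gamma$ is $\Pi$ with the point $\Gamma$ added.

By the marking theorem, the online plans form a Poisson process. By Mecke's formula, its mean measure equals that of the plans produced by Algorithm 1 on $\Pi$. Again (P1)–(P3) hold, and the expected planned value is $\alpha\,\mathbb E[\mathrm{LP}]$. Applied to the process of plans, the same formula shows that the background of any given plan is an independent copy of that process.

In both models, Theorem 1 and the calculations in Theorem 2 now apply. □

### B. Unknown Arrival Distributions

When the workload repeats, its history can supply the samples. Suppose that Poisson arrivals in slots $1,\dots,T$ follow an unknown law with a known period $P$. Suppose also that lifetimes have at most $D$ slots, for a known $D$, and may extend past $T$. The stationary model of [1], with bounded lifetimes, is the case $P=1$.

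Let $B$ be the least multiple of $P$ with $B\ge D/\epsilon$. Let $\lambda_B$ be the expected number of arrivals in $B$ consecutive slots.

*Theorem 4:* In this model, let $\epsilon\le1/4$ and $C\ge C_0(\epsilon)$. There is a scheduler that needs no samples, knows neither $T$ nor the arrival law, and never exceeds capacity. It is $(1-4\epsilon)$-competitive whenever $T\ge B(5+\lambda_B/\epsilon)/\epsilon$.

*Proof:* Divide time into blocks of length $B$ with a uniformly random offset. Reject every job whose lifetime meets two blocks. Each job is rejected in this way with probability at most $\epsilon$.

Given the offset, the remaining jobs in the full blocks form independent, identically distributed Poisson instances, up to a time shift. Different blocks do not compete for capacity. Let $v$ be the expected optimum of one such instance, as a function of the offset. A partial block has expected optimum at most $v$. Restricting an optimal solution to the remaining jobs gives

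$$(1-\epsilon)\,\mathbb E[\mathrm{OPT}]\le(T/B+2)\,\mathbb E[v].\tag{5}$$

Run Algorithm 3 separately in each full block, and reject the jobs that precede the first one. In block $b$, the $j$th remaining arrival uses the shifted instance of block $j$ as its sample if $j<b$. Otherwise it is rejected.

For the analysis, give these excess arrivals imaginary independent samples. The plans in the block then have exactly the law in Theorem 3. Removing the imaginary plans harms no other plan. By Mecke's formula, the number of other jobs seen by a given job in its block is Poisson with mean at most $\lambda_B$, independently of that job's plan. The job is therefore an excess arrival with probability at most $\lambda_B/(b-1)$.

If $b\ge1+\lambda_B/\epsilon$, the block earns in expectation at least

$$(1-\epsilon/2)(1-\epsilon/2-\epsilon)\,v\ge(1-2\epsilon)\,v.$$

There are at least $T/B-3-\lambda_B/\epsilon\ge(1-\epsilon)(T/B+2)$ such blocks. By (5), the ratio is at least $(1-2\epsilon)(1-\epsilon)^2\ge1-4\epsilon$. □

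### C. A Lower Bound

The next bound applies to every randomized online scheduler, even one that knows the distributions, has unlimited computing power and abandons jobs freely.

*Theorem 5:* Let $C\ge2$ be an integer, let $NK\ge4$, and put $z=\min\{C,\lfloor\log_2(NK)\rfloor\}$. There are independent arrivals of chain jobs with capacity ratio $C$ on which no online scheduler is better than $\big(1-\frac1{16}\sqrt{z/C}\big)$-competitive. Thus, for $\epsilon<1/16$, a ratio of $1-\epsilon$ requires

$$C\ge\frac{\lfloor\log_2(NK)\rfloor}{256\,\epsilon^2}.$$

*Proof:* Every job is a chain of $N$ subtasks with deadline $N+1$. Its last subtask has value 1, and the others have value 0. An *early* job arrives in slot 1, and its first subtask has length 2. A *late* job arrives in slot 2. All other subtask lengths are 1. Every completed job therefore runs subtask $n$ in slot $n+1$, and a completed early job also runs in slot 1.

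Each job has a class $j\in[z]$. Assign a distinct pair $(n,k)\in[N]\times[K]$ to each set $J\subseteq[z]$, with $(1,1)$ assigned to $\emptyset$. At the pair assigned to $J$, subtask $n$ demands $1/C$ of resource $k$ if the job is late with class in $J$, or early with class outside $J$. All other demands are zero.

If $e'_j$ early jobs and $l'_j$ late jobs of class $j$ are completed, the constraints in slots $2,\dots,N+1$ are equivalent to

$$\sum_j\max\{e'_j,l'_j\}\le C.\tag{6}$$

Let $C$ early jobs of every class arrive. Then let $C$ late jobs arrive with independent uniform classes, and let $l_j$ count those of class $j$. An offline solution completes all late jobs and $l_j$ early jobs of each class $j$. It earns $2C$.

An online scheduler runs $e_j$ early jobs of class $j$ in slot 1. These numbers are independent of the late classes, and resource 1 forces $\sum_je_j\le C$. By (6), the scheduler earns at most

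$$C+\sum_j\min\{e_j,l_j\}\le2C-\frac12\sum_j|e_j-l_j|.$$

Let $X$ be the difference of two independent copies of $l_j$. It is a sum of $C$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $V=2Cz^{-1}(1-z^{-1})\ge C/z\ge1$, and $\mathbb EX^4\le V+3V^2\le4V^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{V^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt V}2.$$

By the triangle inequality, $\mathbb E|e_j-l_j|\ge\frac12\mathbb E|X|\ge\frac14\sqrt{C/z}$. The expected online value is thus at most $2C-\frac18\sqrt{Cz}$. □

For wide graphs, it is necessary to define $C$ by the simultaneous demand of a job. In the instance above, split each subtask into $q$ parallel containers, each with $1/q$ of its demand. Join consecutive layers completely, and move the value to a final subtask of zero demand in one extra slot. The lower bound is unchanged, although single containers become arbitrarily small as $q$ grows.

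## VI. CONCLUSION

The capacity needed to schedule preemptive container jobs near-optimally does not grow with the horizon or with subtask lengths. It is at most of order $\epsilon^{-2}\log(NK/\epsilon)$, offline and for the stochastic online models above. Online, this is optimal apart from the $\log(1/\epsilon)$ term.

Our constants are large, and we have not evaluated the algorithms experimentally. It remains open whether the $\log(1/\epsilon)$ term can be removed, and whether offline scheduling with constant $N$ and $K$ needs only about $1/\epsilon$ capacity.

## APPENDIX

### Proof of Corollary 1

*i) Running time.* Here $N=K=1$. Cut time at all release times and deadlines into polynomially many intervals $E$. For a pooled capacity $c$, let $\mathrm{LP}(c)$ be the maximum of $\sum_ib_ix_i$ subject to

$$0\le y_{iE}\le x_i\le1,\qquad\sum_E|E|\,y_{iE}=L_ix_i,\qquad\sum_ir_iy_{iE}\le c,$$

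where $y_{iE}=0$ outside the lifetime of job $i$. In both parts of the corollary, $\mathrm{LP}(m)\ge\mathrm{OPT}$. Scaling gives $\mathrm{LP}(c)\ge(c/m)\mathrm{LP}(m)$ for $c\le m$.

Divide the demands by $c$. For each job with $x_i>0$, use one task, whose probability is $x_i$ and whose window is the lifetime. Set $y_\tau(t)=y_{iE}/x_i$ for $t\in E$. Lemma 3 allows such fractional input. By averaging, $y'_\tau$ can be taken constant on each $E$, so its network can be contracted to polynomial size.

To draw $S_\tau$, first round the expected slot counts of the intervals $E$ by systematic sampling. Then choose a uniformly random cyclic arc of the resulting size in each $E$. This gives the required marginals and total size, and $S_\tau$ is a union of polynomially many intervals.

Put $H=W_\tau\setminus S_\tau$ and $\Phi(t)=|H\cap(-\infty,t]|-\eta t$. A planned slot $t$ is exposed exactly when

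$$\max_{t\le u\le\max W_\tau}\Phi(u)>\min_{\min W_\tau-1\le u<t}\Phi(u).$$

Both sides are piecewise linear in $t$ with polynomially many pieces. The protected slots therefore form polynomially many computable intervals. The grants of Algorithm 2 change only at the endpoints of planned or protected intervals. Both guarantees of Theorem 2 are thus achieved in polynomial time, relative to $\mathrm{LP}(c)$.

*ii) Identical machines.* All demands are 1 and $c=C=m$. Apply Theorem 2, part 1, with $\epsilon$ a sufficiently large constant multiple of $\sqrt{\log m/m}$. If this $\epsilon$ is at least 1, the claim is trivial.

*iii) Fractional demands.* If $m\ge4$, take $c=m/2$, so that the capacity ratio is at least 2. Theorem 2, part 2, earns a constant fraction of $\mathrm{LP}(m/2)\ge\mathrm{OPT}/2$. First Fit packs any set of total demand at most $m/2$ onto $m$ hosts, since any two hosts that it opens have combined load above 1.

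If $m\le3$, split the jobs at demand $1/2$. For those of demand at most $1/2$, use one host and apply Theorem 2, part 2, with $C=2$. This earns a constant fraction of their optimum.

Larger jobs cannot share a host. By [9], any set of jobs feasible on $m$ machines is feasible without migration on $6m-5\le13$ machines. One machine can therefore earn at least $1/13$ of their optimum, and the FPTAS of [8] finds a solution within a constant factor of this. Returning the better of the two solutions proves the claim. □
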